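# Spare Affordances Determine the Optimal Accuracy of Partial World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that solves long tasks reveals the dynamics of its environment through its choices. Khetarpal et al. (2026) showed that small additive regret on depth-$n$ tasks determines the afforded transition probabilities to within $O(n^{-1/2})$. Is this rate optimal? We show that it is not, and we find the optimal one. If afforded state-action pairs outnumber states by $K\ge1$, then at any fixed regret level the best worst-case error is
$$\Theta\big(n^{-1+2^{-(K+1)}}\big).$$
A single state with two afforded actions already gives $O(n^{-3/4})$. The upper bound reads only the agent's first action. The matching lower bound holds even when the entire policy is known. Up to a logarithm, the same rate holds for stochastic agents whose mean regret on a suitable task distribution is a constant below $1/4$.

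## 1. Introduction

How much must an agent know about its environment in order to pursue many goals in it? Richens et al. (2025) made this question quantitative by recovering transition probabilities from a goal-conditioned policy. Their agents achieve a fixed fraction of the optimal success probability on every task, including tasks that are almost certain to fail. Khetarpal et al. (2026) weakened this requirement. Their agents have small *additive* regret, may fail on some tasks, and use only a set of afforded actions. Such an agent still encodes a partial world model, with error of order $n^{-1/2}$ at task depth $n$.

Both proofs ask the agent to bet on the outcome of about $n$ trials of one transition. A sequence of $n$ sub-tasks seems to leave room for only $n$ trials, so $n^{-1/2}$ looks like a statistical barrier.

However, a task is a disjunction of sequences, and different sequences can inspect different trials. An action that is not needed for navigation can serve as a separator, which lets a sequence skip a whole block of trials at constant cost. We use this to build far more sensitive bets, and then prove that no other tasks do better. Our contributions are:

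1. **A faster rate.** For the agents of Khetarpal et al. (2026), the error is $O(n^{-3/4})$. Each further spare affordance halves the distance from the exponent to $1$ (Theorem 1).
2. **A matching lower bound.** For every $K$, one deterministic agent is competent in two environments that differ by the order of our upper bound (Theorem 2).
3. **Recovery from mean regret.** At the cost of a logarithm, neither determinism nor independence of the agent's failures is needed (Theorem 3).

## 2. Preliminaries

**Problem Setting.** The environment has a finite state set $\mathcal S$, a finite set $\mathcal O$ of abstract actions, and transition probabilities $P(s'\mid s,o)$. An affordance set $\mathcal{AF}\subseteq\mathcal S\times\mathcal O$ lists the available pairs, with at least one at each state. All policies, including the optimal ones used as benchmarks, use afforded actions. They may depend on the history. A trajectory is a sequence $\tau=(\tau_0,\tau_1,\dots)$ of afforded pairs. A *partial world model* $\hat P_{\rm par}$ estimates $P(s'\mid s,o)$ for $(s,o)\in\mathcal{AF}$.

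**Assumption 1.** Every state can be reached from every other with positive probability using afforded pairs. Some state $s_0$ has two distinct afforded actions $o_1,o_2$.

**Tasks.** We use the temporal-logic tasks of Richens et al. (2025), on which the proof of Khetarpal et al. (2026) is built. Cifuentes (2026, Sec. 2) also spells out their semantics.

**Definition 1** (Depth-$n$ tasks). A *chain* $\langle\varphi_1,\dots,\varphi_d\rangle$ is evaluated from left to right with a time pointer $t$, initially $0$. Each $\varphi_i$ has one of three forms, where $g$ is a set of state-action pairs.

- $[g]$ requires $\tau_t\in g$.
- $X[g]$ increases $t$ by one and then requires $\tau_t\in g$.
- $F[g]$ moves the pointer to the first $t'\ge t$ with $\tau_{t'}\in g$, and requires that one exists.

The class $\mathcal T(n)$ consists of the finite disjunctions of chains with $d\le n$.

A condition on states alone, or on actions alone, stands for the corresponding set of pairs. The regret of a policy $\pi$ on a task $T$ is
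$$\mathbf R(\pi,T)=\max_{s\in\mathcal S}\Big(\sup_{\pi'}P_{\pi'}(\tau\models T\mid s)-P_\pi(\tau\models T\mid s)\Big).$$

**Extraction.** An agent assigns a policy $\pi_T$ to each task. An extractor knows $\mathcal S$, $\mathcal{AF}$ and the competence parameters, and may query the agent. It cannot sample the environment, and it does not know which transitions are possible.

## 3. Affordances as Markers

Reaching a target state takes at most one action per state. The remaining affordances govern the rate.

**Definition 2** (Surplus). The *surplus* of the environment is $\kappa=|\mathcal{AF}|-|\mathcal S|$. Assumption 1 gives $\kappa\ge1$.

Fix an integer $K$ with $1\le K\le\kappa$, and write
$$\alpha=1-2^{-(K+1)}.$$
Unless stated otherwise, constants depend only on $K$.

**Markers and Addresses.** To estimate $p=P(s'\mid s,o)$, put $m_0=(s,o)$ and choose further distinct afforded pairs $\mathbf m=(m_1,\dots,m_K)$. We call $m_j$ the *marker of level $j$*. An execution of $m_0$ is a *trial*, and the trial succeeds if the next state is $s'$.

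Along a trajectory we maintain an *address* $a=(a_K,\dots,a_0)$, initially zero. Executing $m_j$ increases $a_j$ by one and resets $a_{j-1},\dots,a_0$ to zero. Addresses increase lexicographically, so no two trials share one.

**Definition 3** (Scripts and tests). A *script* is a finite word over $\{\mathsf H,\mathsf T,1,\dots,K\}$. The letter $j$ has level $j$, and $\mathsf H,\mathsf T$ have level $0$. Each letter updates an address as the marker of its level does. Given a table of bits $(\xi_a)$, the letter $\mathsf H$ asserts $\xi_a=1$ at the updated address, and $\mathsf T$ asserts $\xi_a=0$.

A *test* $\Phi$ is a finite set of scripts, and its *length* is that of its longest script. It *passes* if all the assertions of at least one script hold. We write $f_\Phi(p)$ for its pass probability when the bits are independent Bernoulli$(p)$ variables.

Lemma 2 in the appendix turns a test of length $d$ into a task of depth $O(d)$ whose optimal success probability is exactly $f_\Phi(p)$.

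**Illustration.** Take $K=1$ and ignore constants. The agent performs $n$ blocks of $\sqrt n$ trials, separated by $m_1$. Call a block good if its success frequency exceeds a threshold $t$. A script skips all but $\sqrt n$ blocks and asserts that those are good, so it has length $O(n)$.

Moving $p$ from $t$ to $t+\epsilon$ changes the probability of a good block by about $\epsilon n^{1/4}$. A suitable family of scripts amplifies this change by a further factor $\sqrt n$. The pass probability therefore moves by a constant at $\epsilon\approx n^{-3/4}$. With a second marker, this entire test can play the role of one block.

## 4. Theoretical Analysis

Sec. 4.1 gives the improved extraction bound, Sec. 4.2 shows that it is optimal, and Sec. 4.3 treats agents that are competent only on average.

### 4.1 Spare Affordances Sharpen Partial World Models

The following is the agent model of Khetarpal et al. (2026), including the independence assumption that they state and use.

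**Definition 4** ($(n,\zeta,\delta)$-optimal agent). The agent is drawn at random, and each of its policies $\pi_T$ is deterministic. It *fails* on $T$ if $\mathbf R(\pi_T,T)\ge\zeta$. The agent is $(n,\zeta,\delta)$-optimal if it fails on each $T\in\mathcal T(n)$ with probability at most $\delta$, independently across tasks.

Put $\rho=2\sqrt{\delta(1-\delta)}$. Theorem 1 of Khetarpal et al. states that each entry can be estimated with error below
$$\frac12\sqrt{\frac{1+\zeta}{n(1-\zeta)}}+\epsilon,$$
except with probability $\rho^{n\epsilon}/(1-\rho)$.

**Theorem 1** (Extraction beyond the square-root rate). *Let Assumption 1 hold, and let $1\le K\le\kappa$, $0<\zeta<1$ and $0\le\delta<1/2$. The first actions at $s_0$ of an $(n,\zeta,\delta)$-optimal agent determine a partial world model such that*
$$\max_{(s,o)\in\mathcal{AF},\ s'\in\mathcal S}\big|\hat P_{\rm par}(s'\mid s,o)-P(s'\mid s,o)\big|\ \le\ C_K\left(\frac{\ln\frac1{1-\zeta}}{n^{\,1-2^{-(K+1)}}}+\frac1n\right),$$
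*except with probability at most $n\,|\mathcal{AF}|^{K+2}\rho^{\,2^{\lfloor n/7\rfloor}}$.*

Appendix A.1 contains the proof. The choice $K=1$ is always allowed, and gives $O(n^{-3/4})$ with a constant independent of the environment. Surplus two gives $O(n^{-7/8})$, and surplus three gives $O(n^{-15/16})$.

The dependence on the other parameters also improves. The leading term is linear in $\zeta$ near $0$ and grows only logarithmically as $\zeta\to1$. The exceptional probability is doubly exponentially small in $n$.

### 4.2 No Extractor Achieves a Better Rate

**Theorem 2** (One agent for two worlds). *For every $K\ge1$ there is $c_K>0$ with the following property. For all $n\ge1$ and $0<\zeta<1$, there are two environments satisfying Assumption 1, with the same states, the same affordances and surplus $K$, such that:*

1. *one of their transition probabilities differs by at least $c_K\,\zeta\, n^{-1+2^{-(K+1)}}$;*
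2. *a single deterministic agent has regret less than $\zeta$ on every task of $\mathcal T(n)$ in both.*

Appendix A.2 contains the proof. An extractor receives identical input in the two environments, even if it inspects the policy at every history. In one of them it must err by at least half their difference.

Together, Theorems 1 and 2 show that the optimal worst-case error over environments of surplus $K$ is
$$\Theta_K\big(\zeta\, n^{-1+2^{-(K+1)}}\big)\qquad\text{whenever } n^{-2^{-(K+1)}}\le\zeta\le\tfrac12 .$$
The rate in $n$ is also optimal for each fixed $\zeta\in(1/2,1)$.

### 4.3 Constant Mean Regret Suffices

Theorem 1 removes independent failures by voting. Correlated failures could instead concentrate on the few bets whose thresholds lie near $p$. To prevent this, we make almost every task depend on the precise value of $p$.

**Theorem 3** (Extraction from mean regret). *Let Assumption 1 hold, and let $1\le K\le\kappa$, $0<\gamma<1/4$ and $\lfloor n/7\rfloor\ge K\log_2|\mathcal{AF}|$. For each $(s,o)\in\mathcal{AF}$ and $s'\in\mathcal S$ there is a distribution $\mathcal D$ on $\mathcal T(n)$, independent of $P$, with the following property. If a possibly stochastic agent satisfies*
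$$\mathbb E_{T\sim\mathcal D}\,\mathbf R(\pi_T,T)\le\tfrac14-\gamma,$$
*then its first-action probabilities at $s_0$ determine $P(s'\mid s,o)$ to within $C_K\gamma^{-1}n^{-1+2^{-(K+1)}}\ln n$.*

Appendix A.3 contains the proof. In particular, the theorem covers an agent that has regret at least $\zeta$ only on an arbitrary set of tasks of $\mathcal D$-measure $\delta$, provided $\zeta+\delta<1/4$. For fixed $\gamma$, Theorem 2 shows that the rate is optimal up to the logarithm.

## 5. Related Work

The closest work is Khetarpal et al. (2026), whose Theorem 1 we improve. Letting the first action commit the agent to one of two bets is due to Richens et al. (2025), as is repeating a trial by returning to the same state. Our changes concern what the bets measure.

Faster rates are known under *relative* regret, where the agent must achieve a fraction $1-\zeta$ of the optimal success probability. Cifuentes (2026) obtains $O(\log n/n)$ for deterministic agents with $\zeta<1/2$. Lu et al. (2026) obtain $O(1/n)+O(\zeta)$ on certified transitions, and discuss a resolution limit of order $1/n$. Goyal and Yadav (2027) study relative regret under partial observability. A relative bound implies the corresponding additive bound, but not conversely. Theorem 2 shows that $O(\log n/n)$ is unattainable at fixed additive regret and fixed surplus.

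Nayebi (2026) allows stochastic agents with mean normalized regret $\bar\delta$ on threshold bets, and obtains mean error $O(n^{-1/2}+\bar\delta)$. Theorem 3 uses a different task distribution, under which the error vanishes even at constant mean regret.

Our amplifier (Lemma 3) is a greedy version of the random DNF of Talagrand (1996), which O'Donnell and Wimmer (2007) used to approximate majority. Iterated amplification goes back to Valiant (1984). Limaye et al. (2019) study formulas that detect a coin's bias from few samples. The last step of Theorem 3 is the usual unique-decoding argument for the Hadamard code. The lower bound uses rejection sampling and a martingale inequality of Rio (2009). To our knowledge, the marker construction, the simulation behind Theorem 2 and the resulting exponent are new.

## 6. Discussion

Under additive regret, the accuracy that competence forces depends on the agent's spare actions as well as on task depth. Spare actions let a task refer to more trials than any one of its chains can check. Theorems 1 and 2 give the exact exponent of this effect.

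The results are information-theoretic, and we have not optimized their constants. As in Khetarpal et al. (2026), the tasks can have exponentially many disjuncts. The stated failure probability also uses exponentially many queries. Theorem 2 is a worst-case statement, so particular environments may reveal more. The optimal dependence of the constants on $K$, and the optimal error for $\zeta\ll n^{-2^{-(K+1)}}$, remain open.

## Impact Statement

This theoretical work bounds what can be inferred about an environment from a competent policy. Such bounds may help in designing and interpreting behavioral audits of agents.

# Appendix

## A. Theoretical Derivations

### A.1 Proof of Theorem 1

**Setup.** Fix $m_0=(s,o)$ and $s'$, and let $p=P(s'\mid s,o)$. We first turn tests into tasks, then construct sensitive tests, and finally describe the extractor.

Call $\mathbf m$ *valid* if, for each $0\le j\le K$ and from every state, some policy almost surely reaches the state of $m_j$ without executing any of $m_j,\dots,m_K$.

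**Lemma 1.** *A valid tuple exists.*

*Proof.* At each state other than $s$, choose an afforded action that has positive probability of decreasing the graph distance to $s$. Let $G_0$ be these $|\mathcal S|-1$ pairs. Following them reaches $s$ almost surely, which handles $j=0$.

For $1\le j\le K$, put $G_j=G_0\cup\{m_0,\dots,m_{j-1}\}$, and let $U$ be the set of states reachable from $s$ using $G_j$. Suppose that every afforded pair at a state of $U$ belongs to $G_j$. Then $U$ is closed under all afforded actions, so $U=\mathcal S$ and $G_j=\mathcal{AF}$. This contradicts $|G_j|\le|\mathcal S|+j-1<|\mathcal{AF}|$.

We can therefore choose $m_j\notin G_j$ at a state of $U$. That state is reachable from everywhere using $G_j$, by way of $s$. Since $\mathcal S$ is finite, uniformly random choices within $G_j$ reach it almost surely. None of $m_j,\dots,m_K$ belongs to $G_j$. ∎

Translate a script letter of level $j$ into the three primitives
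$$F[\{m_j,\dots,m_K\}],\qquad[\{m_j\}],\qquad X[g].$$
Here $g$ is $\{s'\}$ for $\mathsf H$, is $\mathcal S\setminus\{s'\}$ for $\mathsf T$, and is $\mathcal S$ for the other letters.

A *tag* is a word $y\in\{o_1,o_2\}^\ell$. Translate each of its letters $y_l$ into $F[S=s_0],\,[O=y_l],\,X[\mathcal S]$. For $i\in\{1,2\}$, define
$$B(i,y,\mathbf m,\Phi)=\bigvee_{u\in\Phi}\big\langle[O=o_i],\ X[\mathcal S],\ \text{translation of }y,\ \text{translation of }u\big\rangle .$$
If $\Phi$ has length at most $d$, this task has depth at most $2+3\ell+3d$. Any given tag can be completed almost surely. No trajectory completes two different tags of the same length.

**Lemma 2.** *Start at $s_0$. Under any policy and for any $\mathbf m$, the conditional probability of achieving $B(i,y,\mathbf m,\Phi)$, given the opening $o_i$ and completion of the tag, is at most $f_\Phi(p)$. If $\mathbf m$ is valid, some policy achieves the task with probability $f_\Phi(p)$.*

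*Proof.* Start the trajectory's address at zero immediately after the tag, and draw the table $(\xi_a)$ independently of the past. When a trial receives address $a$, move to $s'$ if $\xi_a=1$. Otherwise, draw the next state from $P(\cdot\mid s,o)$ conditioned to differ from $s'$. Each address is determined before its bit is revealed, and no bit is used twice. This generates the correct trajectory law.

Suppose that the chain of a script $u$ is satisfied. After each letter, the script and the trajectory have the same address. Indeed, the translation of a level-$j$ letter skips only markers of lower level, and then consumes $m_j$, which resets the lower coordinates. All the assertions of $u$ therefore hold, so $\Phi$ passes. This proves the upper bound.

Now let $\mathbf m$ be valid, so that the agent can execute $m_j$ once while avoiding all higher markers. Define the following routines.

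- Routine $0$ executes $m_0$ a total of $d$ times.
- Routine $j$ runs routine $j-1$. It then repeats the following $d$ times: execute $m_j$ and run routine $j-1$.

Let the agent open with $o_i$, complete the tag and run routine $K$. Almost surely, the address takes every value in $\{0,\dots,d\}^{K+1}$.

Consider a script whose address agrees with the trajectory's, and whose next letter has level $j$. Its next address lies in this box and is lexicographically larger, so the trajectory visits it later. The next marker of level at least $j$ must then be $m_j$, because a higher marker would jump past that address. Hence all marker checks succeed, and the chain holds exactly when the script's assertions do. ∎

**Lemma 3** (Amplifier). *Let $\theta\in[1/16,15/16]$ and let $k\ge4$ be an integer. There is a monotone DNF on $32k^2$ variables, with $k$ variables in each term, whose acceptance probability $\Gamma(\cdot)$ on independent Bernoulli inputs satisfies*
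$$\tfrac18\le\Gamma(\theta)\le\tfrac18+\theta^k\le\tfrac{15}{16},\qquad\Gamma'(\theta)\ge\tfrac k{24}.$$

*Proof.* Arrange the variables in $k$ rows of length $32k$, and consider terms with one variable from each row. For a fixed term $J$ and a uniformly random term $I$,
$$\mathbb E_I\Pr(I\text{ and }J\text{ hold})=\theta^{2k}\Big(1+\frac{1/\theta-1}{32k}\Big)^k\le e^{1/2}\theta^{2k}.$$

Add terms one at a time, and let $\mu$ be $\theta^k$ times their current number. If $\mu\le1/5$, then some term $I$ holds together with an existing term with probability at most $e^{1/2}\mu\theta^k\le\theta^k/3$. Adding $I$ increases $\Gamma(\theta)$ by an amount between $2\theta^k/3$ and $\theta^k$. It increases the probability that exactly one term holds by at least $\theta^k/3$. Thus, throughout the process,
$$2\mu/3\le\Gamma(\theta)\le\mu,\qquad\Pr(\text{exactly one term holds})\ge\mu/3 .$$

While $\Gamma(\theta)<1/8$ we have $\mu<3/16$, so the process can continue. Stop when $\Gamma(\theta)$ first reaches $1/8$. By the Margulis–Russo formula, $\Gamma'(\theta)$ is the expected number of pivotal variables. With probability at least $1/24$ exactly one term holds, and then its $k$ variables are all pivotal. ∎

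Call a test *aligned* if all its scripts contain the letter $K$ equally often, and all its nonempty scripts begin with $K$. When aligned tests are concatenated script by script, they read disjoint parts of the table. The result is aligned, and passes exactly when each of its independent factors passes.

**Lemma 4** (A sensitive test). *There are constants $c\in(0,1)$ and $C_1\ge1$ with the following property. Let $M$ be a positive integer, and let $t\in(0,1)$ satisfy $v:=t(1-t)\ge1/M$. There is an aligned test of length at most $C_1M$ whose pass probability $f$ is nondecreasing and satisfies*
$$\tfrac18\le f(t)\le\tfrac18+\epsilon,\qquad|f(p)-f(t)|\ge c\min\{1,|p-t|/w\}\quad(0\le p\le1).$$
*Here $w$ and $\epsilon$ depend only on $K,M,v$, and*
$$w\le2M^{-\alpha},\qquad\epsilon\le c,\qquad w\epsilon\le2/M.$$

*Proof.* For a constant $k_*\ge4$ to be chosen below, set
$$b=\big\lceil\max\{M^{2^{-K}},1/v\}\big\rceil,\qquad x=(M/b)^{1/(2^K-1)},\qquad k_j=\big\lceil k_*x^{2^{j-1}}\big\rceil\quad(1\le j\le K).$$
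Then $b\le M$, $1\le x\le b$ and $\prod_jk_j\ge M/b$.

*Level zero.* Let $\Phi_0$ consist of the words in $\{\mathsf H,\mathsf T\}^b$ with more than $bt$ letters $\mathsf H$, and let $f_0$ be its pass probability. Put $Z=\mathrm{Bin}(b,t)-bt$ and $\sigma^2=bv\ge1$.

Since $\mathbb EZ^4\le3\sigma^4+\sigma^2\le4\sigma^4$, Hölder's inequality gives $\mathbb E|Z|\ge\sigma/2$. Hence $\mathbb EZ_+=\mathbb EZ_-\ge\sigma/4$. By Cauchy–Schwarz, each of $Z>0$ and $Z<0$ has probability at least $1/16$. Therefore
$$f_0(t)\in\big[\tfrac1{16},\tfrac{15}{16}\big],\qquad f_0'(t)=\frac{\mathbb EZ_+}v\ge\frac14\sqrt{\frac bv}.$$

*Higher levels.* For $j=1,\dots,K$, apply Lemma 3 with $\theta=f_{j-1}(t)$ and $k=k_j$ to obtain a DNF with acceptance probability $\Gamma_j$. For each of its terms $I$, put into $\Phi_j$ all scripts
$$j\,u_1\ j\,u_2\ \cdots\ j\,u_{32k_j^2},$$
where $u_l\in\Phi_{j-1}$ for $l\in I$ and $u_l$ is empty otherwise. Different blocks read different addresses, so the pass probability of $\Phi_j$ is $f_j=\Gamma_j\circ f_{j-1}$.

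The lengths satisfy $d_0=b$ and $d_j\le32k_j^2+k_jd_{j-1}$. Since $x\le b$, induction gives $d_j=O(bx^{2^j-1})$, and so $d_K=O(M)$. The test $\Phi_K$ is aligned, and $f=f_K$ is nondecreasing. The bound on $f(t)$ holds with $\epsilon=(15/16)^{k_K}$.

*Sensitivity.* The test is a function of $D=b\prod_j32k_j^2$ bits. Put $w=\sqrt{v/D}$, and note that $w\le v$. The chain rule gives
$$f'(t)\ge c_1/w,\qquad c_1=\tfrac14\big(24\sqrt{32}\big)^{-K}.$$
Let $Y$ be the indicator of passing. By Cauchy–Schwarz and orthogonality of the centered products,
$$|f''(p)|=\frac2{p^2(1-p)^2}\,\Big|\mathbb E_p\Big[Y\sum_{a<a'}(\xi_a-p)(\xi_{a'}-p)\Big]\Big|\le\frac{\sqrt2\,D}{p(1-p)}.$$
For $|p-t|\le c_1w/6$ we have $p(1-p)\ge v/2$. On this interval, therefore, $|f''|\le3/w^2$ and $f'\ge c_1/(2w)$. Monotonicity now gives the sensitivity bound with $c=c_1^2/12$. This constant does not depend on $k_*$, so we can choose $k_*$ with $(15/16)^{k_*}\le c$. Then $\epsilon\le c$.

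*The remaining bounds.* Since $D\ge M^2/b$ and $vb\le2M^{2^{-K}}$,
$$w\le\sqrt{vb}/M\le2M^{-\alpha}.$$
If $1/v\ge M^{2^{-K}}$, then $vb\le2$, and so $w\epsilon\le2/M$. Otherwise $b\le2M^{2^{-K}}$, which gives $x\ge b/4$ and $k_K\ge b$. In that case $w\epsilon\le\sqrt b\,(15/16)^b/M\le2/M$. ∎

**Lemma 5** (Opposing tests). *There is a constant $C\ge1$ with the following property. Let $d\ge1$ be an integer, let $\zeta\in(0,1)$, and put*
$$\Lambda=\ln\frac1{1-\zeta},\qquad\Delta=C\big(\Lambda d^{-\alpha}+d^{-1}\big).$$
*For each $t\in[0,1]$ there are aligned tests $\Phi_t^+,\Phi_t^-$ of length at most $d$ whose pass probabilities satisfy*
$$f_t^+(p)-f_t^-(p)\ge\zeta\ \text{ if }p>t+\Delta,\qquad f_t^-(p)-f_t^+(p)\ge\zeta\ \text{ if }p<t-\Delta.$$

*Proof.* If $t\le\Delta$, let $\Phi_t^+$ contain only the empty script and let $\Phi_t^-$ be the empty test. Otherwise, if $t\ge1-\Delta$, make the opposite choice. We may now assume $\Delta<t<1-\Delta$, so that $\Delta<1/2$ and $t(1-t)\ge\Delta/2$.

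Take $c,C_1$ from Lemma 4. Put $r=1$ if $\zeta\le c$, and otherwise put
$$r=\Big\lceil\frac1{2c^2}\ln\frac2{1-\zeta}\Big\rceil=O(\Lambda).$$
For large $C$ we have $\Delta\ge4C_1r/d$. The integer $M=\lfloor d/(C_1r)\rfloor$ then satisfies $M\ge d/(2C_1r)$ and $t(1-t)\ge1/M$.

Lemma 4 gives a test with nondecreasing pass probability $f$. Applying it at $1-t$ and exchanging $\mathsf H$ with $\mathsf T$ gives a test with nonincreasing pass probability $g$. Both satisfy the bounds of Lemma 4 at $t$, with the same $w$ and $\epsilon$.

*Case $\zeta\le c$.* Use these two tests. For $p\ge t$,
$$f(p)-g(p)\ge2c\min\{1,(p-t)/w\}-\epsilon,$$
and symmetrically for $p\le t$. Since $\zeta+\epsilon\le2c$, the gap is at least $\zeta$ once $|p-t|\ge w(\zeta+\epsilon)/(2c)$. This distance is at most $(\zeta M^{-\alpha}+M^{-1})/c$, which is at most $\Delta$ for large $C$.

*Case $\zeta>c$.* A script of $\Phi_t^+$ is a concatenation of $r$ words. Each word is either a script of the first test, or the skipping word made of $32k_K^2$ letters $K$. At least $rf(t)$ words must be of the first kind. Thus $\Phi_t^+$ passes exactly when at least $rf(t)$ of $r$ independent copies pass. Define $\Phi_t^-$ in the same way from $g$.

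If $|p-t|\ge w$, Hoeffding's inequality shows that each test gives the wrong verdict with probability at most $e^{-2rc^2}\le(1-\zeta)/2$. Finally, $w\le2M^{-\alpha}=O(\Lambda d^{-\alpha})$, which is at most $\Delta$ for large $C$. ∎

**Proof of Theorem 1.** For $n<14$ the claim is trivial if $C_K\ge14$. Otherwise, put $\ell=d=\lfloor n/7\rfloor$ and take the tests of Lemma 5.

The extractor does not know which marker tuples are valid, so it tries all of them. For $t\in\{1/n,2/n,\dots,1\}$, tuples $\mathbf m,\mathbf m'$ and tags $y\in\{o_1,o_2\}^\ell$, it queries the first action at $s_0$ on
$$B(1,y,\mathbf m,\Phi_t^+)\ \vee\ B(2,y,\mathbf m',\Phi_t^-).$$
These tasks have depth at most $2+6\lfloor n/7\rfloor\le n$. Call the triple $(t,\mathbf m,\mathbf m')$ *positive* if the agent opens with $o_1$ for more than half of the tags. Call $t$ *low* if some $\mathbf m$ makes the triple positive for every $\mathbf m'$. The estimate $\hat p$ is the largest low threshold, or $0$ if there is none.

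Fix a valid tuple $\mathbf m^*$. Lemmas 2 and 5 give two facts.

- If $p>t+\Delta$ and $\mathbf m=\mathbf m^*$, then any opening other than $o_1$ incurs regret at least $\zeta$.
- If $p<t-\Delta$ and $\mathbf m'=\mathbf m^*$, then opening with $o_1$ incurs regret at least $\zeta$.

These cases involve at most $n|\mathcal{AF}|^K$ triples. For each such triple, the $2^\ell$ tags give satisfiable, mutually exclusive tasks. The tasks are therefore distinct, and the agent's failures on them are independent. By the Chernoff bound, it fails on at least half of them with probability at most $(4\delta(1-\delta))^{2^\ell/2}=\rho^{2^\ell}$.

Outside the union of these events, every threshold $t<p-\Delta$ is low and no threshold $t>p+\Delta$ is low. Hence $|\hat p-p|\le\Delta+1/n$. A union bound over the at most $|\mathcal{AF}|^2$ entries $(s,o,s')$ finishes the proof. ∎

**Remark** (Waiting for a single pair). Our translation applies $F$ to sets of pairs, as Richens et al. (2025) allow. Khetarpal et al. (2026) display it only on sets of states and on single pairs. These forms already give $O(n^{-3/4})$ for each fixed $\zeta$.

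To see this, take $K=1$ and translate a letter of level $j$ into $F[\{m_j\}],X[g]$. With valid markers, the policy of Lemma 2 still succeeds with probability $f(p)$ on the test of Lemma 4. This is at least $1/8$ for $p\ge t$.

For any policy and any markers, a chain with $h$ letters $\mathsf H$ and $h'$ letters $\mathsf T$ holds with probability at most $p^h(1-p)^{h'}$. Summing over scripts bounds the success probability by $\mu\,(f_0(p)/f_0(t))^{k_1}$, where $\mu\le3/16+(15/16)^4<1$ is the final value in Lemma 3. The sensitivity step of Lemma 4, applied to $f_0$, bounds this by $\exp(-c'\min\{k_1,(t-p)/w\})$ for $p<t$, where $c'>0$ is absolute.

Now take the disjunction of $r$ copies on disjoint blocks, where $(7/8)^r\le(1-\zeta)/2$, and take $k_*$ large in terms of $\zeta$. With valid markers, the optimal success probability is at least $(1+\zeta)/2$ for $p\ge t$. With any markers, it is at most $(1-\zeta)/2$ for $p<t-C_\zeta w$. Together with the mirrored test and the boundary cases of Lemma 5, this gives the two facts used above, with $\Delta=O_\zeta(n^{-3/4})$.

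### A.2 Proof of Theorem 2

**Setup.** The environment $E_p$ has two states, $s_0$ and $s$. At $s_0$ there is a set $\Sigma$ of $K+1$ afforded actions, called *letters*, all leading to $s$. At $s$ there is one afforded action. It stays at $s$ with probability $p$ and otherwise returns to $s_0$. For $p<1$, Assumption 1 holds and the surplus is $K$.

Write $a$ for the pair $(s_0,a)$ and $\bullet$ for the pair at $s$. A trajectory from $s_0$ is a sequence of *rounds* $a\bullet^G$, where $\Pr(G=g)=p^{g-1}(1-p)$ for $g\ge1$.

For $0\le j\le K$, put
$$N=n+1,\qquad r_j=2\cdot3^{K-j},\qquad\lambda=\eta/N,\qquad e_j=\lambda N^{2^{j-K-1}},$$
where $0<\eta\le1/(8r_0)$ will be chosen at the end. Then
$$\lambda\le e_0\le\dots\le e_K,\qquad e_j=e_{j-1}^2/\lambda,\qquad Ne_K^2=\eta^2,\qquad e_0=\eta N^{-\alpha}.\tag{1}$$

The two environments are $E_{p_0}$ and $E_{p_1}$, with $p_0=1/2$ and $p_1=1/2-e_0$. Let $\bar E$ be the mixture in which a hidden fair coin selects one of them at the start.

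Fix a task $T\in\mathcal T(n)$ and, for now, the initial state $s_0$. Let $V_0,V_1$ be the optimal values in the two environments, and choose $i$ with $V_i=\max\{V_0,V_1\}$. We will construct a randomized policy whose value in $\bar E$ is at least $V_i-O(\eta)$.

Success on $T$ is witnessed by a finite prefix. Hence some deterministic policy $\pi$ achieves $T$ in $E_{p_i}$, within a bounded number of rounds, with probability at least $V_i-\eta$. After those rounds, let $\pi$ cycle through $\Sigma$ forever. Write $\pi(h)$ for its next letter after a sequence of rounds $h$.

**Chains as automata.** After a nonempty prefix of a trajectory, record either that a given chain has been violated, or the number of its primitives completed so far. This record and the next symbol determine the next record. Adding an initial state gives a deterministic automaton in which acceptance and rejection are absorbing. It *changes state at most $N$ times* on any word.

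For an automaton state $z$ and a word $w$, write $zw$ for the resulting state and $\mathrm{ch}(z,w)$ for the number of changes. For $A\subseteq\Sigma$, call $z$ *$A$-idle* if no symbol of $A\cup\{\bullet\}$ changes it.

**Segments.** We cut the play of $\pi$ into segments, any of which may be empty.

- $\mathrm{Round}(a)$ is one round if the next letter is $a$, and is empty otherwise.
- $\mathrm{Run}(A)$, for $A\subsetneq\Sigma$, continues for as long as the next letter belongs to $A$. It is finite because $\pi$ eventually cycles.
- $\mathrm{Sweep}(A)$, for nonempty $A\subseteq\Sigma$, performs $\mathrm{Run}(A\setminus\{a\})$ and then $\mathrm{Round}(a)$, for each $a\in A$ in a fixed order.

Any number of sweeps of $A$ followed by $\mathrm{Run}(A)$ is again $\mathrm{Run}(A)$. If the next letter after a sweep of $A$ still belongs to $A$, then that sweep contained every symbol of $A\cup\{\bullet\}$. Such a sweep changes any state that is not $A$-idle, while $A$-idle states stay fixed. This gives the following fact.

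> **(Progress.)** If after $\ell$ sweeps of $A$ the next letter belongs to $A$ and the automaton is not $A$-idle, then it changed state at least $\ell$ times during those sweeps.

**Simulations.** Our policy keeps a real history $y$ in $\bar E$ and an imagined history $h$, and it feeds $h$ to $\pi$. For a given segment, let $\nu_h$ be its law under $\pi$ in $E_{p_i}$ after the history $h$.

A *simulation* of the segment specifies two things for every $(y,h)$.

- A randomized procedure that plays a finite sequence $x$ of real rounds and outputs a sequence $w$ of imagined rounds. We write $\mathsf A$ for the law of $(x,w)$ in $\bar E$ given $y$.
- A reference law $\mathsf I$ for $(x,w)$, whose $w$-marginal is exactly $\nu_h$, with $\mathsf A\ll\mathsf I$.

The histories are then updated to $(yx,hw)$. The posterior of the hidden coin depends only on $y$, so $\mathsf A$ is a well-defined kernel that is known to the policy. We measure a simulation in three ways, each uniformly in $(y,h)$.

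- Its *$r$-error* is $\|d\mathsf A/d\mathsf I-1\|_{L^r(\mathsf I)}$.
- Its *damage* at $(z,w)$ is $\mathsf I(zx\ne zw\mid w)$. It has *rate* $\beta$ if this is at most $\beta\,\mathrm{ch}(z,w)$ for every chain, every state $z$ and $\nu_h$-almost every $w$.
- It is *$A$-confined* if, under $\mathsf I$, both words use only $A\cup\{\bullet\}$, and both are empty when $\pi(h)\notin A$.

Call $(h,z)$ *$A$-exposed* if $\pi(h)\in A$ and $z$ is not $A$-idle. An $A$-confined simulation does no damage unless $(h,z)$ is $A$-exposed.

We use the following inequality of Rio (2009, Sec. 2). If $r\ge2$, $X,Y\in L^r$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2.\tag{2}$$

**Lemma 6** (Concatenation). *Run simulations with $r$-errors at most $\epsilon_1,\dots,\epsilon_\ell$ in succession, where $r\ge2$. The result simulates the concatenated segment, with $r$-error at most*
$$\Big(\exp\Big((r-1)\sum_l\epsilon_l^2\Big)-1\Big)^{1/2}.$$
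*Its damage is at most the sum of the individual damage bounds, evaluated along the imagined word. In particular, a common rate is preserved. So is $A$-confinement.*

*Proof.* Compose the actual kernels, and likewise the reference kernels. On tuples of words, the density after $l$ steps is the product $M_l$ of the individual densities. It is a martingale under the reference law, and $\|M_l-M_{l-1}\|_r\le\epsilon_l\|M_{l-1}\|_r$. Applying (2) inductively to $M_l$ and to $M_l-1$ gives
$$\|M_l\|_r^2\le\prod_{k\le l}\big(1+(r-1)\epsilon_k^2\big),\qquad\|M_l-1\|_r^2\le\prod_{k\le l}\big(1+(r-1)\epsilon_k^2\big)-1 .$$
Concatenating the words replaces the density by a conditional expectation, which cannot increase the error.

Under the reference law, the distribution of the later imagined segments, given the whole past, depends only on the imagined past. Conditioning on them therefore does not change the damage at an earlier step. Let $z_l=zw_1\cdots w_l$. If $z_{l-1}x_l=z_{l-1}w_l$ for every $l$, then the real and imagined final states agree. A union bound proves the damage claim. Confinement is immediate. ∎

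In every application below, $r$ and $\sum_l\epsilon_l^2$ are bounded in terms of $K$. The resulting error is then $O\big((\sum_l\epsilon_l^2)^{1/2}\big)$.

The next lemma reduces the error by occasionally discarding the imagined segment.

**Lemma 7** (Resampling). *Suppose that an $A$-confined simulation has $3r$-error at most $\epsilon$ and rate $\beta$. For $0<\gamma\le1/2$, the same segment has an $A$-confined simulation with $r$-error at most $6\epsilon^3/\gamma^2$ and damage at most*
$$\beta\,\mathrm{ch}(z,w)+2\gamma\,\mathbf 1\{(h,z)\text{ is }A\text{-exposed}\}.$$

*Proof.* Let $L=d\mathsf A/d\mathsf I$, let $\bar L$ be $L$ clipped to $[1-\gamma,1+\gamma]$, and put $U=L/\bar L$. Run the given procedure, and keep $w$ with probability $(1-\gamma)/\bar L(x,w)$. Otherwise, replace $w$ by a fresh sample from $\nu_h$.

The overall probability $q$ of replacement is at most $1-(1-\gamma)/(1+\gamma)\le2\gamma$. Let $\psi$ be the law of $x$ given replacement; the terms involving it are omitted if $q=0$. The new actual law, and the reference law that we choose, are
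$$\mathsf A'=(1-q)\frac U{\mathbb E_{\mathsf I}U}\,\mathsf I+q\,\psi\otimes\nu_h,\qquad\mathsf I'=(1-q)\,\mathsf I+q\,\psi\otimes\nu_h .$$
Both components of $\mathsf I'$ are $A$-confined and have $w$-marginal $\nu_h$. Given $w$, the second component therefore has weight exactly $q$. This proves the damage bound.

For the error, note that $\mathbb E_{\mathsf I}U=\mathbb E_{\mathsf A}[1/\bar L]\ge2/3$ and
$$|U-1|\le2\big(|L-1|-\gamma\big)_+\le2|L-1|^3/\gamma^2 .$$
Recording which component was used can only increase the error, and the density on the second component is $1$. Hence
$$\Big\|\frac{d\mathsf A'}{d\mathsf I'}-1\Big\|_{L^r(\mathsf I')}\le\Big\|\frac U{\mathbb E_{\mathsf I}U}-1\Big\|_{L^r(\mathsf I)}\le3\|U-1\|_{L^r(\mathsf I)}\le\frac{6\epsilon^3}{\gamma^2}.\qquad∎$$

**Lemma 8.** *For $0\le j\le K$, each of the following segments has an $A$-confined simulation with $r_j$-error $O(e_j)$ and rate $4j\lambda$:*

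1. *$\mathrm{Run}(A)$ with $|A|=j$;*
2. *$\mathrm{Sweep}(A)$ with $|A|=j+1$.*

*Proof.* *Rounds.* To simulate a nonempty $\mathrm{Round}(a)$, play one real round with letter $a$ and set $w=x$. In the reference law, take $x=w$ with $G$ distributed as in $E_{p_i}$. There is no damage.

The actual law of $G$ is a mixture of the two geometric laws. Their likelihood ratio is $(1+2e_0)(1-2e_0)^{G-1}$, whose logarithm has absolute value at most $4e_0G$. Hence
$$|d\mathsf A/d\mathsf I-1|\le4e_0G\exp(4e_0G).$$
Since $\mathsf I(G=g)\le2^{1-g}$ and $4e_0r_0\le1/2<\ln2$, the $r_0$-error is $O(e_0)$.

*Induction.* The segment $\mathrm{Run}(\emptyset)$ is empty, which gives claim 1 for $j=0$. For each $j$, claim 2 follows from claim 1 and Lemma 6, because the sweep consists of $j+1$ runs and $j+1$ rounds. It remains to deduce claim 1 for $j\ge1$ from claim 2 for $j-1$.

Let $|A|=j$, and put
$$\ell_0=\lceil e_{j-1}^2/\lambda^2\rceil\le N,\qquad\mathcal L=\{\ell_0,2\ell_0,4\ell_0,\dots\}\cap[1,N].$$
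Split $\mathrm{Run}(A)$ into the following parts, in order.

- The *head* consists of $\ell_0$ sweeps of $A$.
- For each $\ell\in\mathcal L$ in increasing order, there is a *piece* of $\ell$ sweeps. Exactly $\ell$ sweeps precede it.
- The *tail* is the remaining $\mathrm{Run}(A)$. More than $N$ sweeps precede it.

By (1), Lemma 6 and the induction hypothesis, any $\ell\le N$ consecutive sweeps have a simulation with $r_{j-1}$-error $O(\sqrt\ell\,e_{j-1})$ and rate $4(j-1)\lambda$. Use this simulation for the head. Its error is $O(e_{j-1}^2/\lambda)=O(e_j)$.

For a piece of $\ell$ sweeps, also apply Lemma 7 with $\gamma=\lambda\ell\le\eta$. Since $r_{j-1}=3r_j$, the resulting $r_j$-error is
$$O\Big(\frac{\ell^{3/2}e_{j-1}^3}{\lambda^2\ell^2}\Big)=O\big(e_j\sqrt{\ell_0/\ell}\,\big).$$
For the tail, play nothing, sample $w$ from $\nu_h$, and take $\mathsf I=\mathsf A$. This simulation is $A$-confined and has error zero.

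The squared errors of all the parts sum to $O(e_j^2)$. Lemma 6 therefore gives the required error.

It remains to bound the damage. The contributions inherited from the sweeps total at most $4(j-1)\lambda\,\mathrm{ch}(z,w)$. By Progress, the tail never starts at an exposed pair, so it does no damage. Again by Progress, a piece of $\ell$ sweeps starts at an exposed pair only if $\ell\le\mathrm{ch}(z,w)$. Resampling thus adds at most
$$\sum_{\ell\in\mathcal L,\ \ell\le\mathrm{ch}(z,w)}2\lambda\ell\ \le\ 4\lambda\,\mathrm{ch}(z,w).$$
The rate is therefore $4j\lambda$. ∎

**Proof of Theorem 2.** Simulate $N$ sweeps of $\Sigma$, and then act arbitrarily. By Lemmas 6 and 8, the $2$-error is $O(\sqrt N\,e_K)=O(\eta)$, and the damage is at most $4K\lambda N=4K\eta$.

Every imagined sweep contains every symbol. After $N$ sweeps, each automaton has either used all $N$ of its changes or become $\Sigma$-idle. So the imagined word decides whether $\pi$ achieves $T$. Under $\mathsf I$, some chain of $T$ accepts this word with probability at least $V_i-\eta$.

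Given the imagined word, select one accepting chain. It also accepts the real word, except with conditional probability at most $4K\eta$. The total variation distance between $\mathsf A$ and $\mathsf I$ is at most the $2$-error. Our policy therefore has value at least $V_i-C\eta$ in $\bar E$, for some $C$ depending only on $K$.

Since $V_i=\max\{V_0,V_1\}$, its regrets from $s_0$ in the two environments sum to at most $2C\eta$. Some fixed value of its private randomness gives a deterministic policy with the same bound on the sum. Both regrets are nonnegative, so each is at most $2C\eta$.

From the initial state $s$, the trajectory begins with an extra word $\bullet^G$. We simulate this word exactly as a round, and the rest of the argument is unchanged. A policy observes its initial state, so the two constructions combine into one deterministic policy $\pi_T$.

Finally, choose $\eta=\zeta\min\{1/(8r_0),1/(4C)\}$. The environments do not depend on $T$. The agent $(\pi_T)$ has regret less than $\zeta$ in both, and
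$$p_0-p_1=\eta(n+1)^{-\alpha}\ge c_K\,\zeta\,n^{-\alpha}.\qquad∎$$

### A.3 Proof of Theorem 3

**Setup.** By enlarging $C_K$, we may assume $n\ge14$. Apply Lemma 5 with $d=\lfloor n/14\rfloor$ and $\zeta=1-n^{-2}$. Then $1/n\le\Delta=O(n^{-\alpha}\ln n)$. Whenever $|p-t|>\Delta$, each of $\Phi_t^\pm$ gives the wrong verdict with probability at most $n^{-2}$. Put $W=4\Delta/\gamma$. We will estimate $p$ to within $W$, so we may assume $W<1$.

Cut $[0,1]$ into cells at the points of $U+W\mathbb Z$, where $U$ is uniform on $[0,W)$. There are at most $3/W$ cells. To a cell with left cut $t$ and right cut $t'$, assign the concatenation of $\Phi_t^+$ and $\Phi_{t'}^-$, omitting a factor if that cut is absent.

Color the cells independently and uniformly with $1$ or $2$. Let $\chi(q)$ be the color of the cell containing $q$, and let $\Psi_i$ be the union of the tests of color $i$.

By the hypothesis on $n$, we can assign distinct tags $y(\mathbf m)$ of length $\lfloor n/7\rfloor$ to the marker tuples. Let $\mathcal D$ be the law of
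$$T=\bigvee_{i\in\{1,2\}}\ \bigvee_{\mathbf m}B\big(i,y(\mathbf m),\mathbf m,\Psi_i\big).$$
This task has depth at most $n$, and its law does not depend on $P$.

**Proof of Theorem 3.** The tag commits the agent to one marker tuple before the test begins. By Lemmas 1 and 2, the best success probability after opening with $o_i$ is exactly $f_{\Psi_i}(p)$. Any other opening gives success probability zero.

With probability at least $1-2\Delta/W=1-\gamma/2$, no cut lies within $\Delta$ of $p$. In that event, the test of the cell containing $p$ passes with probability at least $1-2n^{-2}$. The test of each other cell passes with probability at most $n^{-2}$. Any opening other than $o_{\chi(p)}$ then loses at least
$$1-\frac{2+3/W}{n^2}\ \ge\ 1-\frac{5\gamma}{4n}\ \ge\ 1-\frac\gamma4 .$$

For $q\in[0,1]$, let $\mathrm{err}(q)$ be the probability that the agent does not open with $o_{\chi(q)}$. This probability is over the cuts, the colors and the agent's randomness. The function $\mathrm{err}$ is determined by the agent's first-action probabilities, and
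$$\mathrm{err}(p)\le\frac\gamma2+\mathbb E_{T\sim\mathcal D}\,\mathbf R(\pi_T,T)+\frac\gamma4<\frac14 .$$

Let $\hat p$ be any point with $\mathrm{err}(\hat p)<1/4$. If $|\hat p-p|>W$, then the two points always lie in different cells, so their colors differ with probability $1/2$. This would force $\mathrm{err}(p)+\mathrm{err}(\hat p)\ge1/2$, a contradiction. Hence
$$|\hat p-p|\le W=O\big(\gamma^{-1}n^{-\alpha}\ln n\big).\qquad∎$$
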